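# On the Worst-Case Cost of the Penalized Relaxation in the Simplicial Branch-and-Bound Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno simplified the convergence theory of the simplicial algorithm for convex maximization by letting the bounding linear program violate the constraints at a price $M$. We show that this modification can be exponentially expensive, however large $M$ is. For every even $n$ and every $M\ge1000$, we construct an $n$-dimensional instance, depending on $M$, with a strictly convex quadratic objective and $3n/2+1$ constraints. From the standard simplex, the classical algorithm with ω-subdivision solves it exactly in at most $n/2$ subdivisions. From the same simplex, the penalized algorithm needs at least $2^{n/80-3}$ simplices under every subdivision strategy, even with small constant tolerances. For ω-subdivision, an exponential gap also occurs with an initial simplex that contains the feasible set in its interior. Conversely, if infeasible simplices are discarded and a positive optimality tolerance is added, the penalty enlarges the smallest partition by a factor of at most $2^n$.

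**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-subdivision, penalty, lower bound.

## 1 Introduction

Branch-and-bound methods for maximizing a convex function over a polytope go back to the conical method of Tuy [13] and the simplicial method of Horst [4]. Both bound the objective function on a cell by a linear program, and both can use the solution of that program as the next subdivision point. This strategy is called ω-subdivision. Its convergence was established much later, by Jaumard and Meyer [6] and Locatelli [11] for cones and by Locatelli and Raber [12] for simplices.

Kuno [7] found a shorter route for simplices, guided by the nondegeneracy condition of Horst and Tuy [5]. He allows the feasible set to expand by a factor $1+\tau$ and subtracts $M\tau$ from the objective of the linear program. The dual solutions are then bounded, and so are the slopes of the affine functions which certify the upper bounds. The approach was developed by Kuno and Buckland [9], and the proof was refined by Kuno and Ishihama [10]. Another modification of the bounding procedure appears in [8].

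On a fixed simplex meeting the feasible set, the penalty does not change the bound once $M$ is large. One might therefore hope to supplement the convergence theorem with a guarantee of efficiency: if the classical algorithm needs few simplices, then so does the penalized one, at least with a good subdivision strategy and a little extra tolerance.

In this paper, we show that no such guarantee holds. For each even $n$ and each $M\ge1000$, we give an instance with optimal value 101 which classical ω-subdivision solves exactly from the standard simplex in at most $n/2$ subdivisions. To prove even the upper bound 120 with the penalized relaxation, one needs at least $2^{n/80-3}$ subsimplices of that simplex. This remains true if the subsimplices may overlap and infeasible ones are discarded free of charge. The instance depends on $M$ through a single parameter with $O(\log(nM))$ bits, and the quantities from which [7] determines $M$ do not depend on that parameter.

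We know of no earlier lower bound on the cost of this modification. The nearest results concern integer programming. Dey, Dubey and Molinaro [3] proved exponential lower bounds for branching on general disjunctions. Cheng and Basu [2, Theorem 3.3] showed that an arbitrarily small weakening of a set of cuts can raise the minimum tree size, for branching on variables, from one to an exponential number. Their perturbation hardly changes the root bound, so its effect disappears under a fixed optimality tolerance, whereas ours does not. Our proof counts the faces of the initial simplex in which a subsimplex has a face of full dimension. Counting such *exterior faces* is an established technique for simplicial covers of cubes; see Bliss and Su [1]. Here the vertices are arbitrary points, and we control the count through the zero pattern of their coordinates instead of through volumes.

Section 2 describes the two algorithms. Section 3 introduces the instances and solves them with the classical algorithm. Section 4 proves the lower bound. In Section 5, we compare the algorithms, show that the exponential order is the worst possible, and discuss the role of the initial simplex.

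## 2 Convex maximization and the two relaxations

Consider the problem

$$
\left|\begin{array}{ll}\text{maximize}& f(\mathbf v)\\ \text{subject to}& \mathbf v\in D,\end{array}\right. \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $D$ is a polytope with a given interior point $\mathbf o$. In [7] the origin is placed at $\mathbf o$; other coordinates will be more convenient for us.

### The classical algorithm

For a simplex $T$ of any dimension, let $g_T$ be the affine function on $T$ which interpolates $f$ at the vertices. Then $g_T\ge f$ on $T$, so that

$$
P(T)=\max\{g_T(\mathbf v)\mid \mathbf v\in D\cap T\} \tag{2}
$$

bounds $f$ on $D\cap T$. We put $P(T)=-\infty$ if this set is empty.

The *classical algorithm* starts by solving (2) on an $n$-simplex containing $D$. Each iteration subdivides one remaining simplex and solves (2) on all its children. The best solution found so far is the incumbent $\mathbf v^*$. Before each iteration, every $T$ with $P(T)\le f(\mathbf v^*)+\varepsilon$ is discarded, where $\varepsilon\ge0$ is the optimality tolerance. The algorithm terminates when no simplex remains. The order in which simplices are selected will play no role.

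A *subdivision strategy* is any rule which replaces a simplex by finitely many $n$-simplices whose union is that simplex. In a *radial* subdivision from a point $\mathbf u\in T$, each child is obtained by substituting $\mathbf u$ for one vertex at which $\mathbf u$ has a positive barycentric coordinate. Under *ω-subdivision*, $\mathbf u$ is the solution of the relaxation. Under *bisection*, it is the midpoint of a longest edge.

### The penalized algorithm

Put $D(\tau)=\mathbf o+(1+\tau)(D-\mathbf o)$. For $M>0$, the relaxation introduced in [7] has the value

$$
Q_M(T)=\max\{g_T(\mathbf v)-M\tau\mid \mathbf v\in D(\tau)\cap T,\ \tau\ge0\}. \tag{3}
$$

It lies between $P(T)$ and the largest value of $f$ at a vertex of $T$. The prescription in [7] is $M>F/\sigma$, where $\sigma>0$ is a feasibility tolerance and $F$ is the maximum of $f$ on the initial simplex.

The *penalized algorithm* uses (3) in place of (2), and its incumbent may be any point of $D(\sigma)$. We also allow it to discard every simplex disjoint from $D$, whatever the value of (3). This only strengthens our lower bounds.

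**Definition 2.1.** An *$(M,\gamma)$-cover in $\Delta$* is a finite family of $n$-simplices $T\subset\Delta$ whose union contains $D$ and which all satisfy $Q_M(T)\le\gamma$.

Suppose that the penalized algorithm terminates, and that $\Delta\supset D$ is one of the simplices it has generated. Consider the leaves of the tree rooted at $\Delta$. Those which meet $D$ must have been discarded by comparison with an incumbent. They therefore form an $(M,\gamma)$-cover in $\Delta$ with

$$
\gamma=\max\{f(\mathbf v)\mid\mathbf v\in D(\sigma)\}+\varepsilon. \tag{4}
$$

## 3 Instances solved quickly by the classical algorithm

Let $n=2q$, and write $\mathbf v=(\mathbf x,\mathbf y)\in\mathbb R^q\times\mathbb R^q$. The unit vectors for $x_i$ and $y_i$ are denoted by $\mathbf a_i$ and $\mathbf b_i$. We write $|\mathbf v|$ for the sum of the components of a vector, and $\#A$ for the cardinality of a set.

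### The instances

Fix parameters

$$
0<\eta\le\frac1{4n},\qquad 0.998\le\alpha\le1,
$$

and define

$$
\begin{aligned}
f(\mathbf v)&=4\|\mathbf x\|^2+400\|\mathbf y\|^2,\\
s_i(\mathbf v)&=x_i-y_i+\eta\sum_{l>i}(x_l-4y_l),\qquad i=1,\dots,q,\\
D&=\{\mathbf v\ge\mathbf 0\mid |\mathbf v|\le\alpha,\ \ s_i(\mathbf v)\ge0\ \ (i=1,\dots,q)\}.
\end{aligned} \tag{5}
$$

The set $D$ lies in the standard simplex

$$
\Delta^1=\operatorname{conv}\{\mathbf 0,\mathbf a_1,\dots,\mathbf a_q,\mathbf b_1,\dots,\mathbf b_q\}.
$$

Let $\mathbf o$ have the components $x_i=1/n$ and $y_i=1/(4n)$. Then $|\mathbf o|=5/8$ and $s_i(\mathbf o)=3/(4n)$, so $D(\tau)$ is described by

$$
\mathbf v\ge-\tau\mathbf o,\qquad |\mathbf v|\le\alpha+\tau\Big(\alpha-\frac58\Big),\qquad s_i(\mathbf v)\ge-\frac{3\tau}{4n}\quad(i=1,\dots,q). \tag{6}
$$

Since $\|\nabla s_i\|<3$, the set $D$ contains the ball of radius $1/(4n)$ about $\mathbf o$. The maximum of $f$ on $\Delta^1$ is $F=400$. Neither of these constants depends on $\eta$.

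For $j=1,\dots,q$, put

$$
\rho_j=3\big(1-(1-\eta)^{j-1}\big),\qquad
\boldsymbol\omega_j=\frac{\alpha}{2+\rho_j}\Big(\mathbf a_j+\mathbf b_j+3\eta\sum_{i<j}(1-\eta)^{j-1-i}\mathbf a_i\Big).
$$

We have $0=\rho_1<\dots<\rho_q\le3q\eta<1$. Summing geometric series gives

$$
|\boldsymbol\omega_j|=\alpha,\qquad s_i(\boldsymbol\omega_j)=0\quad\text{for all } i,j. \tag{7}
$$

Thus $\boldsymbol\omega_j\in D$. With $f^*=101\alpha^2$, we also have

$$
f(\boldsymbol\omega_j)\le\alpha^2\,\frac{404+4\rho_j^2}{(2+\rho_j)^2}\le f^*=f(\boldsymbol\omega_1).
$$

Finally, comparison of coefficients proves the identity

$$
|\mathbf x|-|\mathbf y|=\sum_{i=1}^q(1-\eta)^{i-1}s_i(\mathbf v)+\sum_{l=1}^q\rho_ly_l. \tag{8}
$$

### Solution of the relaxations

Call a vertex of a simplex *old* if it is a vertex of $\Delta^1$, and *new* otherwise.

**Lemma 3.1.** *Let $T$ be a simplex of any dimension whose new vertices $\mathbf u$ all satisfy $|\mathbf u|=\alpha$ and $f(\mathbf u)\le f^*$. Then $P(T)\le f^*$ in each of the following cases.*

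*(a) No $\mathbf b_l$ is a vertex of $T$.*

*(b) For some $i$, none of $\mathbf a_i,\mathbf b_1,\dots,\mathbf b_{i-1}$ is a vertex of $T$, and $s_i$ vanishes at all new vertices.*

*(c) $\alpha<1$, and $\mathbf 0$ is not a vertex of $T$.*

*Proof.* Express $\mathbf v\in D\cap T$ as a convex combination of the vertices. Let $\theta$ be the total weight of the new vertices, and let $\mathbf v'=(\mathbf x',\mathbf y')\ge\mathbf 0$ be the part of the combination contributed by the old ones. Then

$$
|\mathbf v'|\le\alpha(1-\theta),\qquad g_T(\mathbf v)\le\theta f^*+4|\mathbf v'|+396|\mathbf y'|. \tag{9}
$$

In case (a), $\mathbf y'=\mathbf 0$. In case (b), $x'_i=y'_1=\dots=y'_{i-1}=0$, and $4\eta\le1$ gives

$$
0\le s_i(\mathbf v)=s_i(\mathbf v')\le\eta\,(|\mathbf x'|-4|\mathbf y'|).
$$

In both cases $|\mathbf y'|\le|\mathbf v'|/5$, and hence $g_T(\mathbf v)\le\theta f^*+83.2(1-\theta)\le f^*$.

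In case (c), $|\mathbf v'|=1-\theta$. The first inequality in (9) forces $\theta=1$, and again $g_T(\mathbf v)\le f^*$. □

**Lemma 3.2.** *Let $T$ be a simplex whose new vertices are among $\boldsymbol\omega_1,\dots,\boldsymbol\omega_q$. Suppose that $j$ is the least index for which $\mathbf b_j$ is a vertex, and that $\mathbf 0,\mathbf a_1,\dots,\mathbf a_j$ are vertices. Then $\boldsymbol\omega_j$ is the unique optimal solution of (2).*

*Proof.* The point $\boldsymbol\omega_j$ is a convex combination of $\mathbf 0,\mathbf a_1,\dots,\mathbf a_j,\mathbf b_j$. It lies in $D\cap T$, and

$$
g_T(\boldsymbol\omega_j)=\alpha\Big(4+\frac{396}{2+\rho_j}\Big)>136\alpha>f^*.
$$

Decompose any $\mathbf v\in D\cap T$ as in the preceding proof. By (7), $s_i(\mathbf v')=s_i(\mathbf v)\ge0$ for all $i$. Since $y'_l=0$ for $l<j$, identity (8) gives $|\mathbf v'|\ge(2+\rho_j)|\mathbf y'|$. It follows from (9) that

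$$
g_T(\mathbf v)\le\theta f^*+(1-\theta)g_T(\boldsymbol\omega_j)\le g_T(\boldsymbol\omega_j).
$$

Equality requires $\theta=0$, $|\mathbf v|=\alpha$, $s_i(\mathbf v)=0$ for all $i$, and $y_l=0$ for $l\ne j$. The triangular system $s_1=\dots=s_q=0$ determines $\mathbf x$ linearly from $\mathbf y$. These conditions therefore imply $\mathbf v=\boldsymbol\omega_j$. □

### The subdivision processes

Call a simplex of any dimension *regular* if its new vertices are among $\boldsymbol\omega_1,\dots,\boldsymbol\omega_q$ and, in case $\alpha=1$, it has $\mathbf 0$ as a vertex.

**Proposition 3.3.** *Apply ω-subdivision with (2) recursively to a regular simplex, discarding every $T$ with $P(T)\le f^*$. The process ends after at most $q$ subdivisions. In particular, the optimal value of (5) is $f^*$, and the classical algorithm with ω-subdivision and $\varepsilon=0$, started from $\Delta^1$, terminates after at most $q$ subdivisions.*

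*Proof.* Let $T$ be regular with $P(T)>f^*$. By Lemma 3.1(a), there is a least $j$ for which $\mathbf b_j$ is a vertex. By (b) and (7), $\mathbf a_1,\dots,\mathbf a_j$ are vertices. So is $\mathbf 0$, by (c) or by regularity. Lemma 3.2 shows that $T$ is subdivided from $\boldsymbol\omega_j$.

In a child, $\boldsymbol\omega_j$ replaces one of $\mathbf a_1,\dots,\mathbf a_j,\mathbf b_j$ or, only if $\alpha<1$, the vertex $\mathbf 0$. A child which loses $\mathbf a_i$ is discarded by (b), and one which loses $\mathbf 0$ by (c). The remaining child is regular and has one vertex $\mathbf b_l$ fewer than $T$. This can happen at most $q$ times.

Applying the result to $\Delta^1$ shows that $f\le f^*$ on $D$. The solution of (2) on $\Delta^1$ is $\boldsymbol\omega_1$, so the incumbent has value $f^*$ from the outset. □

**Proposition 3.4.** *Let $\alpha=1$. The classical algorithm with bisection and $\varepsilon=0$, started from $\Delta^1$, terminates after at most $q$ subdivisions if ties between longest edges are broken suitably.*

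*Proof.* Let $\mathbf m_j=(\mathbf a_j+\mathbf b_j)/2$, so that $|\mathbf m_j|=1$ and $f(\mathbf m_j)=101$. Obtain $B_j$ from $\Delta^1$ by replacing $\mathbf b_l$ with $\mathbf m_l$ for all $l<j$. For $j\le q$, the edge $[\mathbf a_j,\mathbf b_j]$ has length $\sqrt2=\operatorname{diam}\Delta^1$, so it is a longest edge of $B_j$. Halving it yields $B_{j+1}$ and a simplex $B_j'$ in which $\mathbf m_j$ replaces $\mathbf a_j$.

Since $s_j(\mathbf m_l)=0$ for $l\le j$, Lemma 3.1(b) gives $P(B'_j)\le101$. Lemma 3.1(a) gives $P(B_{q+1})\le101$. As before, the first incumbent has value 101. □

The ties can be removed by the linear map $\mathbf a_j\mapsto r_j\mathbf a_j+\mathbf b_j$, $\mathbf b_j\mapsto-r_j\mathbf a_j+\mathbf b_j$, where $4\ge r_1>\dots>r_q\ge3$. The edges $[\mathbf a_l,\mathbf b_l]$ then have lengths $2r_l\ge6$, and every other edge of $B_j$ has length at most $\sqrt{34}$. Such a change of variables affects neither (2) nor (3).

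## 4 A lower bound for every subdivision strategy

This section is devoted to the following result.

**Theorem 4.1.** *For the instance (5), if $M\le1/(4n\eta)$, then every $(M,120)$-cover in $\Delta^1$ has at least $2^{n/80-3}$ members.*

A cover of $D$ has to cover parts of exponentially many faces of $\Delta^1$. We show that a simplex with a small value of $Q_M$ can be used for only an exponentially small fraction of them.

### Faces and test points

Let $I=\{0,1,\dots,n\}$, and index the barycentric coordinates with respect to $\Delta^1$ by

$$
v_0=1-|\mathbf v|,\qquad v_i=x_i,\qquad v_{q+i}=y_i\quad(i=1,\dots,q).
$$

For $A\subset I$, let $\Delta_A$ be the face of $\Delta^1$ on which the coordinates outside $A$ vanish. Call $i\in\{1,\dots,q\}$ *full* in $A$ if both $i$ and $q+i$ belong to $A$, and let $k(A)$ be the number of full indices. We use the family

$$
\mathcal A=\{A\subset I\mid 0,\,q,\,2q\in A\}.
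$$

It has $2^{n-2}$ members, each with $k(A)\ge1$. For $A\in\mathcal A$, define $\boldsymbol\pi\in\mathbb R^I$ by

$$
\pi_0=\frac{k(A)}{40},\qquad
(\pi_i,\pi_{q+i})=\begin{cases}(4,1)&\text{if $i$ is full in $A$,}\\(0,0)&\text{otherwise.}\end{cases} \tag{10}
$$

Let $\mathbf p_A$ be the point whose barycentric coordinates are proportional to $\boldsymbol\pi$. Its coordinate $v_0$ is $1/201>1-\alpha$, and it satisfies $\mathbf x=4\mathbf y$. Hence $\mathbf p_A\in D\cap\Delta_A$.

**Definition 4.1.** An $n$-simplex $T\subset\Delta^1$ *serves* $A\in\mathcal A$ if $\mathbf p_A\in T$ and $\dim(T\cap\Delta_A)=\#A-1$.

**Lemma 4.2.** *If finitely many $n$-simplices in $\Delta^1$ cover $D$, then every $A\in\mathcal A$ is served by one of them.*

*Proof.* The point $\mathbf a_q/2$ belongs to $\Delta_A$, and it satisfies $|\mathbf v|<\alpha$ and $s_i>0$ for all $i$. All nearby points of $\Delta_A$ thus belong to $D$. So the convex set $D\cap\Delta_A$ has dimension $\#A-1$.

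Choose an open ball about $\mathbf p_A$ which misses all the simplices not containing $\mathbf p_A$. Its intersection with $D\cap\Delta_A$ has positive $(\#A-1)$-dimensional volume and is covered by the remaining simplices. One of these serves $A$. □

### The zero pattern of a simplex

Fix an $n$-simplex $T\subset\Delta^1$ with vertices $\mathbf u_j$, $j\in I$. Let $\mathbf V$ be the square matrix whose $j$th column consists of the barycentric coordinates of $\mathbf u_j$. It is nonnegative and nonsingular, and each column sums to one. Some term in the expansion of its determinant is nonzero, so we may number the vertices in such a way that

$$
V_{jj}>0,\qquad j\in I.
$$

Draw an arc from $j$ to $r$ whenever $V_{rj}>0$. For $R\subset I$, let $\operatorname{cl}R$ be the set of indices reachable from $R$, including $R$ itself. This operator is fixed once for $T$ and does not depend on $A$.

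**Lemma 4.3.** *Suppose that $T$ serves $A$. Then $T\cap\Delta_A=\operatorname{conv}\{\mathbf u_j\mid j\in A\}$ and $\operatorname{cl}A=A$. Moreover, if $R\subset A$ is minimal subject to $\operatorname{cl}R=A$, then each column $j\in A$ of $\mathbf V$ has at most one positive entry in the rows of $R$.*

*Proof.* Since $\Delta_A$ is a face of $\Delta^1\supset T$, the set $T\cap\Delta_A$ is the convex hull of the vertices of $T$ lying in $\Delta_A$. By its dimension, there are exactly $\#A$ such vertices. If $\mathbf u_j$ is one of them, then $V_{jj}>0$ implies $j\in A$. They are therefore precisely the $\mathbf u_j$ with $j\in A$. In particular, no arc leaves $A$.

Let $j\in A$, and choose $r'\in R$ from which $j$ is reachable. If $r\in R$ and $V_{rj}>0$, then $r$ is reachable from $r'$. Minimality of $R$ forces $r=r'$. □

The penalty enters the proof only through the next lemma.

**Lemma 4.4.** *Let $M\le1/(4n\eta)$ and $Q_M(T)\le120$. If $T$ serves $A$, and $R$ is as in Lemma 4.3, then $\#(A\setminus R)>k(A)/10$.*

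*Proof.* Write $k=k(A)$, and suppose that $\#(A\setminus R)\le k/10$. We construct an almost feasible point of $T$ at which $g_T$ is too large.

Let $\xi k$ be the number of full indices $i$ with $i\notin R$, and put

$$
S=\{q+i\mid i\text{ is full in }A,\ q+i\in R\}.
$$

Our supposition gives $\xi k+(k-\#S)\le k/10$. Hence

$$
0\le\xi\le0.1,\qquad \#S\ge(0.9+\xi)k. \tag{11}
$$

By Lemma 4.3, there is a vector $\boldsymbol\lambda\ge\mathbf 0$, supported on $A$, with $\mathbf V\boldsymbol\lambda=\boldsymbol\pi$. Let $J$ be the set of columns $j\in A$ having a positive entry in a row of $S$. By the same lemma, this entry is unique, and the column vanishes in all rows of $R\setminus S$. Denote the entry by $t_j$, and put $\Lambda=\sum_{j\in J}\lambda_j$.

Since every column sums to one, (10) gives

$$
\Lambda=\sum_{r\notin R\setminus S}\ \sum_{j\in J}V_{rj}\lambda_j
\le\sum_{r\notin R\setminus S}\pi_r
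\le\frac{k}{40}+k+4\xi k=(1.025+4\xi)k. \tag{12}
$$

Adding the rows of $\mathbf V\boldsymbol\lambda=\boldsymbol\pi$ indexed by $S$ yields $\sum_{j\in J}\lambda_jt_j=\#S$; in particular, $\Lambda>0$. As $t_j$ is a $y$-component of $\mathbf u_j$, we have $f(\mathbf u_j)\ge400t_j^2$. By the Cauchy–Schwarz inequality,

$$
\sum_{j\in J}\lambda_jf(\mathbf u_j)\ge\frac{400(\#S)^2}{\Lambda}. \tag{13}
$$

Now put $\lambda_j'=4\lambda_j$ for $j\in J$, and $\lambda'_j=\lambda_j$ otherwise. The new weights have the sum

$$
Z=5.025k+3\Lambda\le(8.1+12\xi)k\le9.3k. \tag{14}
$$

Consider the point $\mathbf v=Z^{-1}\sum_j\lambda'_j\mathbf u_j\in T$. Since $f\ge0$, inequalities (11)–(14) imply

$$
g_T(\mathbf v)\ge\frac{1600(\#S)^2}{\Lambda Z}
\ge1600\cdot\frac{0.9+\xi}{1.025+4\xi}\cdot\frac{0.9+\xi}{8.1+12\xi}.
$$

Both fractions decrease in $\xi$. Setting $\xi=0.1$, we obtain

$$
g_T(\mathbf v)\ge\frac{1600}{1.425\times9.3}>120.7.
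$$

It remains to measure the infeasibility of $\mathbf v$. From $\boldsymbol\lambda\le\boldsymbol\lambda'\le4\boldsymbol\lambda$ we get

$$
\pi_r\le Zv_r\le4\pi_r,\qquad r\in I.
$$

By (10), this implies $\mathbf 0\le\mathbf y\le\mathbf x$. Together with (14), it also implies $v_0\ge1/372>0.002$, and so $|\mathbf v|\le\alpha$. Therefore

$$
s_i(\mathbf v)\ge-3\eta|\mathbf y|\ge-\tfrac32\eta,\qquad i=1,\dots,q.
$$

By (6), $\mathbf v\in D(2n\eta)$. Thus $Q_M(T)>120.7-2n\eta M\ge120.2$, a contradiction. □

### Counting the simplices

*Proof of Theorem 4.1.* Let $T$ be a member of the cover, and let $A$ be served by $T$. With $R$ as above, every set between $R$ and $A$ has closure $A$. By Lemma 4.4, more than $2^{k(A)/10}$ subsets of $I$ thus have closure $A$. Each of the $2^{n+1}$ subsets of $I$ has only one closure, so

$$
\sum_{A\text{ served by }T}2^{k(A)/10}\le2^{n+1}.
$$

Sum this inequality over the $N$ members of the cover and apply Lemma 4.2. The average of $k(A)$ over $\mathcal A$ is $1+(q-1)/4\ge n/8$. By Jensen's inequality,

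$$
N\,2^{n+1}\ge\sum_{A\in\mathcal A}2^{k(A)/10}\ge2^{n-2}\,2^{n/80}.
$$

Hence $N\ge2^{n/80-3}$. □

The purpose of (3) in [7] is to supply, by duality, an affine function which majorizes $f$ on $T$, does not exceed $Q_M(T)$ on $D$, and has a slope bounded independently of $T$. This function need not be $g_T$ itself. Any other device which supplies such functions is subject to the same lower bound.

**Corollary 4.5.** *For the instance (5), let $0<L\le1/(6n\eta)$. Suppose that $N$ $n$-simplices $T\subset\Delta^1$ cover $D$, and that each has an affine function $\ell_T$ with*

$$
\ell_T\ge f\ \text{ on }T,\qquad \ell_T\le120\ \text{ on }D,\qquad\|\nabla\ell_T\|\le L.
$$

*Then $N\ge2^{n/80-3}$.*

*Proof.* A point $\mathbf v\in D(\tau)\cap T$ has the form $\mathbf w+\tau(\mathbf w-\mathbf o)$ with $\mathbf w\in D$ and $\|\mathbf w-\mathbf o\|\le\sqrt2$. Hence $g_T(\mathbf v)\le\ell_T(\mathbf v)\le120+\sqrt2L\tau$. The simplices form a $(\sqrt2L,120)$-cover, and $\sqrt2L\le1/(4n\eta)$. □

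## 5 Cost of the penalty

### Comparison of the two algorithms

Let $n$ be even, and let

$$
M\ge1000,\qquad\eta=\frac1{4n\lceil M\rceil},\qquad0<\sigma\le\frac1{50},\qquad0\le\varepsilon\le10. \tag{15}
$$

Both initial simplices considered below have $F\ge400$. So (15) includes every weight $M>F/\sigma$ which [7] permits for these values of $\sigma$.

The function $\sqrt f$ is a norm, and it is at most $\sqrt{101}$ on $D$. Every point of $D(\sigma)$ has the form $(1+\sigma)\mathbf w-\sigma\mathbf o$ with $\mathbf w\in D$. The level (4) therefore satisfies

$$
\gamma\le101(1+2\sigma)^2+\varepsilon<120. \tag{16}
$$

Propositions 3.3 and 3.4 and Theorem 4.1 now give the separation.

**Theorem 5.1.** *Assume (15), let $\alpha=1$, and start from $\Delta^1$. The classical algorithm solves (5) exactly in at most $n/2$ subdivisions under ω-subdivision, and also under bisection with suitable tie-breaking. Under no subdivision strategy can the penalized algorithm terminate with fewer than $2^{n/80-3}$ simplices.*

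Here $D$ touches the boundary of the initial simplex. For ω-subdivision, the gap does not depend on such contact. Let

$$
\Delta^0=\operatorname{conv}\{\mathbf z,\mathbf a_1,\dots,\mathbf a_q,\mathbf b_1,\dots,\mathbf b_q\},\qquad\mathbf z=(-2,\dots,-2).
$$

**Theorem 5.2.** *Assume (15), and let $\alpha=0.998$. Then $D(0.001)\subset\Delta^0$. Started from $\Delta^0$, the classical algorithm with ω-subdivision solves (5) exactly in at most $n^2$ subdivisions. If the penalized algorithm uses ω-subdivision on $\Delta^0$, it cannot terminate with fewer than $2^{n/80-3}$ simplices, whatever strategy it uses afterwards.*

*Proof.* Write $\mathbf e_1,\dots,\mathbf e_n$ for the unit vectors. The barycentric coordinates of $\mathbf v$ with respect to $\Delta^0$ are

$$
\mu=\frac{1-|\mathbf v|}{2n+1}\ \text{ at }\mathbf z,\qquad v_j+2\mu\ \text{ at }\mathbf e_j.
$$

For $\mathbf v\in D(0.001)$, (6) gives $1-|\mathbf v|\ge0.0016$ and $v_j\ge-0.001/n$. Since $2n+1\le2.5n$, all these coordinates are positive. This proves the inclusion.

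We have $f(\mathbf z)=808n$ and $\sum_jf(\mathbf e_j)=202n$. Hence

$$
g_{\Delta^0}(\mathbf v)=G-\sum_{j=1}^n\big(G-f(\mathbf e_j)\big)v_j,\qquad G=\frac{1212n}{2n+1}\in(400,606).
$$

Every coefficient $G-f(\mathbf e_j)$ is positive, so $\mathbf 0$ is the unique solution of (2). By (6), $g_{\Delta^0}\le G+606\tau$ on $D(\tau)\cap\Delta^0$. As $M>606$, the unique solution of (3) is $(\mathbf v,\tau)=(\mathbf 0,0)$. Since $G>120$, both algorithms subdivide $\Delta^0$ from $\mathbf 0$.

One child is $\Delta^1$, which contains $D$. The assertion on the penalized algorithm follows from (4), (16) and Theorem 4.1.

The classical algorithm obtains the incumbent $\boldsymbol\omega_1$ when it solves (2) on $\Delta^1$. The other $n$ children are $\operatorname{conv}(\{\mathbf z\}\cup\Phi_j)$, where $\Phi_j$ is the facet of $\Delta^1$ opposite $\mathbf e_j$. A point of this child with positive weight on $\mathbf z$ has $v_j<0$ and is infeasible. Consequently, for any simplex $\Phi\subset\Phi_j$, problem (2) on $\operatorname{conv}(\{\mathbf z\}\cup\Phi)$ coincides with problem (2) on $\Phi$. The subdivision process in this child is thus that of $\Phi_j$, with $\mathbf z$ added to every simplex.

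The simplices $\Delta^1,\Phi_1,\dots,\Phi_n$ are regular. By Proposition 3.3, the total number of subdivisions is at most $1+(n+1)n/2\le n^2$. □

### Sharpness of the bounds

The instance has to depend on $M$, because for a fixed instance and a fixed finite partition, (2) and (3) agree on all simplices meeting $D$ when $M$ is large enough. For $\alpha=1$, Theorem 4.1 locates the critical weight up to a constant factor.

**Proposition 5.3.** *For the instance (5) with $\alpha=1$, if $M\ge57/(n\eta)$, there is an $(M,101)$-cover in $\Delta^1$ with $n/2+1$ members.*

*Proof.* Take $B'_1,\dots,B'_q,B_{q+1}$ from Proposition 3.4. All vertices of $B_{q+1}$ satisfy $f\le101$.

Among the vertices of $B'_j$, the function $s_j$ vanishes at $\mathbf 0$ and at the $\mathbf m_l$, is at most $\eta$ at the $\mathbf a_l$, and is at most $-4\eta$ at the $\mathbf b_l$. So $f+(75/\eta)s_j\le101$ at every vertex. By (6), on $D(\tau)\cap B'_j$ we have

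$$
g_{B'_j}\le101+\frac{225\,\tau}{4n\eta}\le101+M\tau. \qquad\square
$$

Next, the loss caused by the penalty is never more than singly exponential if the strategy can be chosen freely. The proof uses the familiar recursion for cutting a simplex along a hyperplane.

**Proposition 5.4.** *Consider any instance of (1), any $M>0$ and any $\varepsilon>0$. An $n$-simplex $T$ with $P(T)\le\gamma$ can be partitioned, by repeated division of edges, into at most $2^n$ simplices, each of which is disjoint from $D$ or satisfies $Q_M\le\gamma+\varepsilon$.*

*Proof.* Say that a subsimplex has type $(i,j)$ if $g_T<\gamma+\varepsilon$ at exactly $i$ of its vertices and $g_T>\gamma+\varepsilon$ at exactly $j$. If $i,j>0$, divide an edge joining vertices of the two kinds at the point where $g_T=\gamma+\varepsilon$. The children have types $(i-1,j)$ and $(i,j-1)$. Starting from $T$, of type $(i,j)$ with $i+j\le n+1$, the recursion ends with $\binom{i+j}{i}\le2^n$ pieces.

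A piece of type $(i,0)$ has $f\le g_T\le\gamma+\varepsilon$ at its vertices, and hence $Q_M\le\gamma+\varepsilon$. On a piece of type $(0,j)$ we have $g_T\ge\gamma+\varepsilon>P(T)$, so the piece misses $D$. □

To summarize, fix an initial simplex and consider the partitions obtainable from it by repeated radial subdivision. Let $N_P(\gamma)$ be the least size of such a partition in which every member meeting $D$ has $P\le\gamma$. Define $N_Q(\gamma)$ likewise with $Q_M$. For every instance and every $\varepsilon>0$,

$$
N_Q(\gamma+\varepsilon)\le2^nN_P(\gamma).
$$

For the instance of Theorem 5.1,

$$
N_P(101)\le\frac n2+1,\qquad N_Q(120)\ge2^{n/80-3}.
$$

Thus, for even $n$ and any $M\ge1000$, the worst ratio $N_Q(\gamma+\varepsilon)/N_P(\gamma)$ is $2^{\Theta(n)}$.

Lastly, a lower bound for all strategies must refer to a given initial simplex. If that simplex may be dilated, every classical partition can be transferred to the penalized relaxation.

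**Proposition 5.5.** *Let a simplex $\Delta\supset D$ be partitioned into simplices $T$ with $P(T)\le\gamma$, where $\gamma\ge0$. Put $\varphi(\mathbf v)=\mathbf o+(1+\sigma)(\mathbf v-\mathbf o)$. Suppose that $f$ is $K$-Lipschitz and at most $M\sigma$ on $\varphi(\Delta)$. Then the simplices $\varphi(T)$ partition $\varphi(\Delta)$ and satisfy*

$$
Q_M(\varphi(T))\le\gamma+\sigma K\operatorname{diam}\Delta.
$$

*Proof.* Let $\mathbf v\in D(\tau)\cap\varphi(T)$. If $\tau>\sigma$, the objective in (3) is at most $M\sigma-M\tau<0\le\gamma$. Otherwise $\mathbf v=\varphi(\mathbf w)$ for some $\mathbf w\in D\cap T$. We have $\Delta\subset\varphi(\Delta)$, and $\varphi$ moves each vertex of $T$ by at most $\sigma\operatorname{diam}\Delta$. Hence

$$
g_{\varphi(T)}(\mathbf v)\le g_T(\mathbf w)+\sigma K\operatorname{diam}\Delta\le\gamma+\sigma K\operatorname{diam}\Delta. \qquad\square
$$

This proposition starts from a classical partition, and it does not assert that penalized ω-subdivision finds the dilated one. Two questions remain open. The first is the correct base of the exponential loss, which our bounds place between $2^{1/80}$ and $2$. The second is whether an exponential loss can occur under every strategy when both algorithms start from one simplex containing $D(\sigma_0)$ for a fixed $\sigma_0>0$. Theorem 5.2 establishes it only for strategies which begin with an ω-subdivision.
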